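# A Short Proof of the Lagrange Multiplier Rule in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a cone-constrained optimization problem with set-valued maps and solid ordering cones, whose solutions are defined by Kuroiwa's lower set relation. Hernández and Rodríguez-Marín proved that, for cone-convex data satisfying a Slater condition, a weakly minimal solution whose value has a least element admits a linear Lagrange multiplier. We give a shorter proof, which reads the multiplier off one supporting hyperplane and uses no functional on the objective space. We also shorten the proofs of their duality theorems. Finally, the same argument allows the existence of a least element to be weakened to cone-compactness of the optimal value.

**Key words:** *set optimization, Lagrange multipliers, supporting hyperplane, duality*

**Mathematics Subject Classification:** *90C29, 90C46, 49N15*

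---

## 1 Introduction

Set-valued objectives arise whenever a decision leads to a whole set of outcomes. A typical constrained problem is

$$\text{Minimize } F(x)\quad\text{subject to}\quad x\in X,\quad G(x)\cap -C\neq\emptyset,$$

where $F$ and $G$ take their values among the subsets of topological linear spaces $Y$ and $Z$, ordered by cones $K$ and $C$. The vector criterion of solution compares individual points of the values of $F$. The set criterion of Kuroiwa [10], which we adopt, compares the values themselves.

For the set criterion, Hernández and Rodríguez-Marín [6] studied the Lagrangian $F+h\circ G$, where $h\colon Z\to Y$ is a positive continuous linear map. Their duality theorems start from a given multiplier $h$. Their existence theorem [6, Theorem 4.2] supplies one when the data are cone-convex, a Slater condition holds and the optimal value has a least element.

Related rules are due to Corley [2] for the vector criterion, and to Hernández and Rodríguez-Marín [7] and Lalitha and Dhingra [11] for the set criterion. Schrage [15] compares these three rules and gives a common generalization, which is the closest later work known to us. All these proofs share one plan. A separation in $Y\times Z$ gives a pair of functionals $(\varphi,\psi)$. Both are shown to be positive, and the case $\varphi=0$ is excluded. Then $h$ is built from $\psi$, and $\varphi$ is used to return from a scalar inequality to the order of $Y$.

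Our purpose is to prove [6, Theorem 4.2] in full without introducing $\varphi$. We record only how far the objective lies from the optimal value along a fixed direction $e\in\operatorname{int}(K)$. This produces a convex set $M\subset Z\times\mathbb R$. Optimality puts the origin on the boundary of $M$, and the Slater condition puts a point of the vertical axis in its interior. The slope of a supporting hyperplane at the origin is then the multiplier.

The ingredients are classical. Measuring along an interior direction is the idea of Pascoletti and Serafini [14] and of Gerth and Weidner [4]. It is applied to multipliers in vector optimization in [3] and to set relations in [5]. Separation in $Z\times\mathbb R$ is the textbook approach to scalar convex programs [13, Section 8.3], and multipliers of the form $\psi(\cdot)e$ already appear in [2]. Our contribution is a direct combination of these ideas, which needs no scalarizing function, theorem of the alternative or earlier multiplier rule.

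Section 2 fixes the notation and states the one result that we quote. Section 3 proves the duality theorems of [6]. Section 4, whose main proof is independent of Section 3 apart from the definitions, contains the multiplier rule and its extension to cone-compact optimal values.

## 2 Notations

As in [6], $Y$ and $Z$ are real separated topological linear spaces, and $K\subset Y$, $C\subset Z$ are closed pointed convex cones with nonempty interior. We assume $Y\neq\{0\}$, since otherwise every result below is trivial with $h=0$.

We fix an arbitrary $e\in\operatorname{int}(K)$. By pointedness, $te\notin K$ for $t<0$. Since $\operatorname{int}(K)$ is an open cone, every $y\in Y$ satisfies $y+te\in\operatorname{int}(K)$ for large $t$, and every $y\in\operatorname{int}(K)$ satisfies $y-\varepsilon e\in\operatorname{int}(K)$ for small $\varepsilon>0$.

For nonempty $A,B\subset Y$ we write

$$A\le^l B\iff B\subset A+K,\qquad\qquad A\ll^l B\iff B\subset A+\operatorname{int}(K),$$

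and $A\sim^l B$ if $A\le^l B\le^l A$. Because $K+\operatorname{int}(K)=\operatorname{int}(K)$,

$$A\le^l B\ll^l D\quad\text{or}\quad A\ll^l B\le^l D\qquad\text{implies}\qquad A\ll^l D. \tag{2.1}$$

A member $A$ of a family of sets is *weakly l-minimal* if, for every member $B$, the relation $B\ll^l A$ implies $A\ll^l B$. It is *weakly l-maximal* if $A\ll^l B$ implies $B\ll^l A$.

The maps $F\colon X\to2^Y$ and $G\colon X\to2^Z$ have nonempty values, and $(F,G)(x)=F(x)\times G(x)$. For convex $X$, the map $(F,G)$ is *$K\times C$-convex* if

$$\alpha(F,G)(x)+(1-\alpha)(F,G)(x')\subset(F,G)(\alpha x+(1-\alpha)x')+K\times C$$

for all $x,x'\in X$ and $\alpha\in(0,1)$.

We quote only the supporting hyperplane theorem, a special case of [9, Theorem 3.16].

**Theorem 2.1.** *Let $M$ be a convex subset of a real topological linear space, with $\operatorname{int}(M)\neq\emptyset$ and $0\in M\setminus\operatorname{int}(M)$. Then some continuous linear functional is nonnegative on $M$ and positive on $\operatorname{int}(M)$.*

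## 3 Duality for the Set Criterion

Put $\Omega=\{x\in X: G(x)\cap-C\ne\emptyset\}$. The primal problem is

$$(SOP)\qquad l\text{-}\mathrm{WMin}\,\{F(x):x\in\Omega\}.$$

Thus $x_0\in\Omega$ is a weakly l-minimal solution of (SOP) when $F(x_0)$ is weakly l-minimal in $\{F(x):x\in\Omega\}$.

Let $\mathcal L_+(Z,Y)$ be the set of continuous linear maps $h\colon Z\to Y$ with $h(C)\subset K$. For such $h$ and $x\in X$, put

$$L(x,h)=F(x)+h(G(x)).$$

We call $(x,h)$ a *feasible pair* if $L(x,h)$ is weakly l-minimal in $\{L(x',h):x'\in X\}$. The dual problem is

$$(SOP^*)\qquad l\text{-}\mathrm{WMax}\,\{L(x,h):(x,h)\text{ is a feasible pair}\}.$$

A map $h_0$ is a weakly l-maximal solution of (SOP\*) if, for some feasible pair $(x_0,h_0)$, the set $L(x_0,h_0)$ is weakly l-maximal in this family.

If $z\in G(x)\cap-C$, then $F(x)=F(x)+h(z)+h(-z)\subset L(x,h)+K$. Hence

$$L(x,h)\le^l F(x)\quad\text{for } x\in\Omega,\ h\in\mathcal L_+(Z,Y). \tag{3.1}$$

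The next three results contain Theorem 3.3, Corollary 3.4 and Theorem 3.5 of [6], respectively. The argument is that of [6], shortened by keeping the strict relation in the conclusion of weak duality.

**Theorem 3.1 (Weak Duality).** *Let $x_0\in\Omega$ and let $(x,h)$ be a feasible pair. If $F(x_0)\ll^l L(x,h)$, then $L(x,h)\ll^l F(x_0)$. In particular, the two sets are then $\sim^l$-equivalent.*

*Proof.* By (3.1) and (2.1), $L(x_0,h)\ll^l L(x,h)$. Feasibility reverses this relation, so $L(x,h)\ll^l L(x_0,h)\le^l F(x_0)$. □

**Corollary 3.2.** *Let $x_0\in\Omega$ and let $(x_1,h_1)$ be a feasible pair with $F(x_0)\sim^l L(x_1,h_1)$. Then $x_0$ is a weakly l-minimal solution of (SOP) and $h_1$ is a weakly l-maximal solution of (SOP\*).*

*Proof.* By (2.1), $F(x_0)$ and $L(x_1,h_1)$ are interchangeable on either side of $\ll^l$. Theorem 3.1 therefore reverses every relation $F(x)\ll^l F(x_0)$ with $x\in\Omega$, and every relation $L(x_1,h_1)\ll^l L(x,h)$ with $(x,h)$ feasible. □

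**Theorem 3.3 (Strong Duality).** *Let $x_0\in\Omega$ and let $(x_0,h_0)$ be a feasible pair with $h_0(G(x_0))\subset K$. Then $F(x_0)\sim^l L(x_0,h_0)$ and $h_0$ is a weakly l-maximal solution of (SOP\*).*

*Proof.* The inclusion gives $F(x_0)\le^l L(x_0,h_0)$, and (3.1) gives the converse. Apply Corollary 3.2. □

## 4 The Lagrange Multiplier Rule

We now prove that multipliers exist.

**Definition 4.1.** Problem (SOP) satisfies the *generalized Slater constraint qualification* if $G(x_1)\cap-\operatorname{int}(C)\neq\emptyset$ for some $x_1\in X$.

The following is [6, Theorem 4.2], with the inclusion $h(G(x_0))\subset K$ added to the conclusion.

**Theorem 4.2.** *Let $X$ be convex, let $(F,G)$ be $K\times C$-convex, and let (SOP) satisfy the generalized Slater constraint qualification. Let $x_0\in\Omega$ be a weakly l-minimal solution of (SOP) with $F(x_0)\subset y_0+K$ for some $y_0\in F(x_0)$. Then there is $h\in\mathcal L_+(Z,Y)$ such that $0\in h(G(x_0))\subset K$ and $x_0$ is a weakly l-minimal solution of the unconstrained problem*

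$$l\text{-}\mathrm{WMin}\,\{F(x)+h(G(x)):x\in X\}.$$

*Proof.* The set

$$M=\{(z,t)\in Z\times\mathbb R:\ z\in G(x)+C\ \text{ and }\ y_0+te\in F(x)+K\ \text{ for some }x\in X\}$$

is convex, because $(F,G)$ is $K\times C$-convex. Since $x_0\in\Omega$,

$$C\times\{0\}\subset(G(x_0)+C)\times\{0\}\subset M. \tag{4.1}$$

Suppose that $(0,t)\in M$ with $t<0$. The corresponding $x$ lies in $\Omega$ and satisfies $F(x)\ll^l F(x_0)$. Minimality gives $F(x)\subset F(x_0)+K\subset y_0+K$, whence $te\in K$, which is false. So $(0,0)\in M\setminus\operatorname{int}(M)$.

On the other hand, take $z_1\in G(x_1)\cap-\operatorname{int}(C)$ and $t_1>0$ with $y_0+t_1e\in F(x_1)+K$. Then $M$ contains $(z_1+C)\times[t_1,\infty)$, a neighbourhood of $(0,t_1+1)$. The functional of Theorem 2.1 is positive at this point. After scaling, it therefore has the form $\psi(z)+t$ with $\psi\in Z^*$, and

$$\psi(z)+t\ge0\quad\text{for all }(z,t)\in M. \tag{4.2}$$

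Put $h(z)=\psi(z)e$. By (4.1), $\psi\geq0$ on $C$ and on $G(x_0)$, so $\psi=0$ on $G(x_0)\cap-C$. Thus $h\in\mathcal L_+(Z,Y)$ and $0\in h(G(x_0))\subset K$. In particular, $y_0\in L(x_0,h)$.

If $L(x,h)\ll^l L(x_0,h)$ for some $x\in X$, then $y_0\in F(x)+\psi(z)e+\operatorname{int}(K)$ for some $z\in G(x)$. Hence $(z,-\psi(z)-\varepsilon)\in M$ for small $\varepsilon>0$, contrary to (4.2). So there is no such $x$, and $x_0$ is a weakly l-minimal solution. □

The pair $(x_0,h)$ meets the hypotheses of Theorem 3.3, which gives strong duality without assuming a multiplier in advance.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, (SOP\*) has a weakly l-maximal solution $h$ such that $(x_0,h)$ is feasible and $L(x_0,h)\sim^l F(x_0)$.*

**Remark 4.4.** The proofs in [6] and [15] use a separation theorem, as ours does. The saving lies in the following steps, which they need after separating.

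(a) They derive positivity of $\varphi$ and $\psi$ from the unboundedness of the cones. Here there is no $\varphi$, and the single inclusion (4.1) gives both positivity of $\psi$ and complementary slackness.

(b) They exclude $\varphi=0$ by a separate argument, using that nonzero positive functionals on $Z$ are strictly positive on $\operatorname{int}(C)$. Here the interior point which permits the separation also normalizes the functional.

(c) They use the same strict positivity on $\operatorname{int}(K)$ to normalize $\varphi$ and to pass between the scalar and the vector Lagrangian. Here a failure of the conclusion is itself a point of $M$ below the hyperplane.

**Remark 4.5.** Some form of the Hahn–Banach theorem is to be expected in any proof, since Theorem 4.2 implies the existence of norming functionals. Indeed, let $u_0$ be a point of a normed space $E$, and take $X=Y=\mathbb R$, $K=\mathbb R_+$, $Z=E\times\mathbb R$ and

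$$C=\{(u,s):s\ge\|u\|\},\qquad F(x)=\{x\},\qquad G(x)=\{(-u_0,-x)\}.$$

The solution is $x_0=\|u_0\|$. Write the multiplier as $h(u,s)=as-\ell(u)$. Positivity gives $\|\ell\|\le a$, minimality of the Lagrangian gives $a=1$, and $0\in h(G(x_0))$ gives $\ell(u_0)=\|u_0\|$.

Since the proof uses no functional on $Y$, the point $y_0$ can be replaced by the whole set $F(x_0)$. Following Luc [12], a set $A\subset Y$ is *$K$-compact* if every cover of $A$ by sets $V+K$, with $V$ open, has a finite subcover. Compact sets are $K$-compact, and so are sets with a least element.

**Theorem 4.6.** *Theorem 4.2 and Corollary 4.3 remain true if the assumption on $y_0$ is replaced by the $K$-compactness of $F(x_0)$.*

*Proof.* Write $A=F(x_0)$. For nonempty $B\subset Y$ and $T\subset\mathbb R$,

$$A\subset B+Te+\operatorname{int}(K)\ \Longrightarrow\ A\subset B+(\tau+\varepsilon)e+K\ \text{ for some }\tau\in T,\ \varepsilon>0. \tag{4.3}$$

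Indeed, the sets $B+(\tau+\varepsilon)e+\operatorname{int}(K)$ are open, are unchanged by adding $K$, and cover $A$. They are totally ordered by inclusion, so one of them contains $A$.

Now define

$$M=\{(z,t):\ z\in G(x)+C\ \text{ and }\ A+te\subset F(x)+K\ \text{ for some }x\in X\}.$$

Then (4.1) holds. Moreover, $M$ is convex: if $x,x'$ correspond to $(z,t),(z',t')\in M$, apply the convexity of $(F,G)$ to $(a+te,z)$ and $(a+t'e,z')$ for each $a\in A$.

Take $x_1,z_1$ as before and $y_1\in F(x_1)$. By (4.3) with $B=\{y_1\}$ and $T=\mathbb R$, there is $t_1>0$ with $A+t_1e\subset y_1+K$. So $(0,t_1+1)\in\operatorname{int}(M)$, as before.

Suppose that $(0,t)\in M$ with $t<0$. The corresponding $x$ lies in $\Omega$ and $F(x)\ll^l A$, so minimality gives $A+te\subset F(x)+K\subset A+K$. By induction,

$$A+nte\subset A+K\subset y_1-t_1e+K\quad\text{for all }n\geq1.$$

Fixing a point of $A$, dividing by $n$ and letting $n\to\infty$, we get $te\in K$, which is false.

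Theorem 2.1 again gives (4.2). By (4.1), the map $h=\psi(\cdot)e$ belongs to $\mathcal L_+(Z,Y)$ and $0\in h(G(x_0))\subset K$. In particular, $A\subset L(x_0,h)$. If $L(x,h)\ll^l L(x_0,h)$, then (4.3) with $B=F(x)$ and $T=\psi(G(x))$ yields a point $(z,-\psi(z)-\varepsilon)\in M$, contrary to (4.2). The assertion on the dual problem follows from Theorem 3.3. □

Schrage [15] observed that the hypotheses of [7] and [11] force $x_0$ to be a weak solution for the vector criterion as well. Those of Theorem 4.6 do not.

**Example 4.7.** Let $K=\mathbb R^2_+$, $e=(1,1)$, $C=\mathbb R_+$ and $X=\{(a,b,u)\in\mathbb R^3:a+b\le\frac12\}$. Define

$$S(a,b)=\{(p,q)\in\mathbb R^2:\ p\ge a,\ q\ge b,\ p+q=1-a-b\},$$

$$F(a,b,u)=S(a,b)-ue,\qquad G(a,b,u)=\{u\}.$$

Both maps have convex graphs and nonempty compact values, and the Slater condition holds. The set $F(0)$ is the segment joining $(0,1)$ and $(1,0)$.

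For $h(z)=ze$ we have $L((a,b,u),h)=S(a,b)$. The relation $S(a,b)\ll^l F(0)$ would require $a<0$, $b<0$ and $a+b>0$, so it never holds. By (3.1) and (2.1), $x_0=0$ is a weakly l-minimal solution of (SOP), and $h$ is a multiplier for it.

However, for each $y\in F(0)$, the point $y-\frac1{16}e$ lies in $F(-\frac18,\frac14,0)$ or in $F(\frac14,-\frac18,0)$. Both arguments belong to $\Omega$, so no point of $F(0)$ is weakly minimal in $\bigcup_{x\in\Omega}F(x)$.

Multiplier rules for compact-valued and for convex set optimization problems are also the subject of [1] and [8]. We have not been able to consult these two papers, and we claim no priority for the statement of Theorem 4.6. It is included to show that the short proof of Theorem 4.2 also applies where the reduction to the vector criterion fails.
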